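# From Selection to Estimation in Multi-Server Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study protocols in which users and $k\ge2$ servers interact for any number of rounds. Differential privacy must hold against an unbounded semi-honest adversary who controls $\lceil k/2\rceil$ servers and all users but one. We show that any such protocol that properly and agnostically learns a finite class yields a centrally private algorithm that estimates the error of *every* hypothesis in the class. For $\delta\le\varepsilon\le1$, the transformation preserves $(\varepsilon,\delta)$, loses a constant factor in accuracy, and increases the number of samples by a factor polylogarithmic in the class size and inverse accuracy.

Under pure privacy, this determines the two-server sample complexity of every finite class up to polylogarithmic factors, once the error parameter is below a threshold depending on the class. For choosing the best of $d$ features, we determine it up to constant factors whenever $\delta\le(\varepsilon/d)^2$. With $\delta=0$ and constant $\varepsilon$ and accuracy, the answer is $\Theta(d)$, as in the interactive local model. The earlier lower bound was $\Omega(\sqrt d)$ and covered only non-interactive protocols.

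## 1 Introduction

In the central model of differential privacy [DMNS06], choosing is much cheaper than measuring. At constant privacy and accuracy, a trusted curator can find an approximately most common feature among $d$ from $O(\log d)$ samples [MT07]. Estimating all $d$ frequencies under pure privacy takes $\Theta(d)$ samples [HT10, SU16]. Generic private learners rely on this gap: they return a good hypothesis without reporting how good the others are [KLN+08].

The multi-server model replaces the curator with several servers, only some of which need to be honest [Ste20]. Two servers can add up secret shares and each contribute noise. They can therefore estimate all $d$ frequencies about as well as a curator and then report the largest. With an honest majority or a computationally bounded adversary, secure computation lets them do far better [Ste20, DKN+23].

Cheu and Yan [CY23] examined what remains when neither assumption is available. They proved that *non-interactive* protocols need $\Omega(\sqrt d)$ samples for feature selection, and gave similar bounds for other tasks. They asked whether interaction helps, with parity learning as the test case. Even without interaction, their bound for pure privacy is quadratically below the cost of estimating everything.

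This leaves a basic question. Can servers ever choose a good hypothesis much more cheaply than a curator could evaluate all of them?

### 1.1 Our Results & Techniques

All our lower bounds allow arbitrary interaction among users and servers. They assume privacy against an unbounded semi-honest adversary who controls $\lceil k/2\rceil$ servers and all users but one. Throughout, $\delta\le\varepsilon\le1$ and $\alpha\le1/4$.

**Theorem (Informal).** *Suppose a multi-server protocol with $n$ users is $(\varepsilon,\delta)$-private and properly agnostically learns a class of $q\ge2$ hypotheses to excess error $\alpha$. Then a centrally $(\varepsilon,\delta)$-private algorithm estimates the errors of all $q$ hypotheses to within $O(\alpha)$ from $O(n\log^7(q/\alpha))$ samples.*

> Up to logarithmic factors, every central lower bound for estimating all errors is a multi-server lower bound for proper agnostic learning.

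Section 4 gives three results, each matched by a non-interactive two-server protocol from Appendix A.

1. **Every finite class.** For $\delta=0$ and $\alpha$ below a threshold depending on the class, the sample complexity is $\tilde\Theta(\Phi/(\alpha\varepsilon)+1/\alpha^2)$. Here $\Phi$ is an explicit packing parameter of the class.
2. **Sparse parities.** For parities of at most $t=O(1)$ out of $d$ variables, $\delta=0$, and $\alpha\le c_td^{-(t-1)/2}$, it is $\tilde\Theta(d^{(t+1)/2}/(\alpha\varepsilon)+1/\alpha^2)$. In this range, the privacy term exceeds the bound of [CY23] by a factor of nearly $\sqrt d$.
3. **Feature selection.** For $0\le\delta\le(\varepsilon/d)^2$, a direct argument with no logarithmic loss shows that it is
$$\Theta\left(\frac{\min\{d,\sqrt{d\log(1/\delta)}\}}{\alpha\varepsilon}+\frac{\log d}{\alpha^2}\right).$$

In each of these settings, it is nearly optimal to add noise to every score and report the maximum.

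The estimator cannot work from the protocol's outputs, which are only $\log q$ bits long. It works from the *adversary's view*. The curator maintains a Bayesian posterior over the unknown distribution and simulates the protocol on $O(\log q)$ groups of users. One group receives real samples. Every other group receives samples from its own draw from the posterior. Examples with flipped labels cancel the posterior mean, so that no hypothesis stands out.

Suppose all the groups were conditioned on one hypothesis being unusually good. The protocol would notice. A hybrid argument shows that some admissible adversary would then notice, with inverse polylogarithmic advantage, if only *one* group were so conditioned. The simulation does not depend on which hypothesis we condition on. Hence the same few views carry evidence about all $q$ hypotheses at once, and polylogarithmically many updates locate every error.

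### 1.2 Related Work

Cheu and Yan [CY23] transform non-interactive protocols into internally private online algorithms, and then apply lower bounds such as those of Cheu and Ullman [CU21]. We follow their plan of transforming a protocol and importing a lower bound, but our target is a harder problem in the central model. Our use of posterior samples is inspired by the Bayesian re-sampling in their work and in that of Joseph, Mao, Neel, and Roth [JMNR19].

Asi, Feldman, Nelson, Nguyen, Talwar, and Zhou [AFN+26] prove selection lower bounds of order $\sqrt d$ that allow adaptivity. These apply to algorithms that see only Gaussian-noised sums and account for privacy by composition. Table 1 compares bounds for pure privacy.

| Model | Interactive? | Samples | Source |
|---|---|---|---|
| Central | n/a | $\Theta(\log d)$ | [MT07] |
| Local | Yes | $\Theta(d)$ | [DR19, AFN+26]; [EMM02] with randomized response |
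| Multi-server | No | $\Omega(\sqrt d)$ | [CY23] |
| Two-server | Yes or no | $\Theta(d)$ | This work |

*Table 1: Feature selection with $\delta=0$ and constant $\alpha,\varepsilon$.*

Multiplicative weights also reduces estimation to selection [HR10, GHRU11]. It makes about $\log|\mathcal X|/\alpha^2$ calls over a domain $\mathcal X$, which is at least $d$ for feature selection. Edmonds, Nikolov, and Ullman [ENU20] and Edmonds, Nikolov, and Pitassi [ENP22] relate estimation, refutation, and agnostic learning in the non-interactive *local* model through factorization norms.

McGregor et al. [MMP+10] connect two-party privacy to information complexity. As [CY23] observes, two parties who sample from the same distribution are as powerful as a curator for these tasks. We avoid this obstacle by drawing users from a mixture and splitting them according to their mixture components. We also use the partition argument [CK91], the cut-and-paste and direct-sum methods [BJKS04], and the arcsine prior from fingerprinting codes [Tar03, BUV14].

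Our results have limits. They do not cover improper learners, and the characterization for general classes needs small $\alpha$. For example, our transformation gives no useful bound for unrestricted parities at constant $\alpha$, where a curator can estimate all errors from $\mathrm{poly}(d)/\varepsilon$ samples [BLR08].

## 2 Preliminaries

We assume $0<\varepsilon\le1$, $0\le\delta\le\varepsilon$, and $0<\alpha\le1/4$. We write $P\approx_{\varepsilon,\delta}Q$ if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$.

Let $\mathrm{TV}$ denote total variation distance. Put $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$ and $\mathrm{BC}(P,Q)=\langle\sqrt P,\sqrt Q\rangle$. Information is measured in nats. We use the standard inequalities
$$\mathrm{TV}\le H,\qquad H^2\le \mathrm{KL},\qquad \mathrm{BC}\le\sqrt{1-\mathrm{TV}^2}\le e^{-\mathrm{TV}^2/2}.$$

### 2.1 Interactive Multi-Server Protocols

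There are $n$ users with one input each and $k\ge2$ servers with no input. Parties have independent private coins. In each of finitely many rounds, any party may send any other party a private message from a countable set. At the end, a server sends the output to everyone.

The *view* of a coalition consists of its members' inputs and all messages they send or receive.

**Definition 1.** A protocol is *$(\varepsilon,\delta)$-private* if the following holds for every coalition containing at most $\lceil k/2\rceil$ servers and any set of users. For any two input vectors that differ at one user outside the coalition, the coalition's views satisfy $\approx_{\varepsilon,\delta}$.

This extends the definition in [CY23] to interactive protocols. As in that work, we merge the first $\lceil k/2\rceil$ servers into a server $A$ and the rest into a server $B$. Privacy then holds against either one together with any set of users.

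**Fact 2 (Rectangles).** *Split the parties into two sides $L,R$ whose inputs are independent, and let $\tau$ be the messages that cross between them. Then $\Pr[\tau]=\ell(\tau)r(\tau)$, where $\ell\ge0$ depends only on the programs and input distribution of $L$, and $r\ge0$ only on those of $R$. Given $\tau$, the law of the messages inside $R$ does not depend on the programs or input distribution of $L$.*

Indeed, a list of messages occurs exactly when the inputs and coins of each side are consistent with it, and these two events are independent.

### 2.2 Selection and Estimation

A *score family* is a set $F$ of $q\ge2$ distinct functions from a finite set $\mathcal X$ to $\{\pm1\}$, together with a map $x\mapsto\bar x$ such that $f(\bar x)=-f(x)$ for all $f\in F$. We call $\bar x$ the *flip* of $x$. Write $f(D)=\mathbb E_{x\sim D}f(x)$, and let $F(x)$ and $F(D)$ be the vectors of all scores.

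**Definition 3.** An algorithm or protocol solves *$(F,\alpha)$-selection* with $n$ samples if, for every $D$, given $n$ independent samples from $D$, it outputs $\hat f\in F$ with $\hat f(D)\ge\max_f f(D)-\alpha$ with probability at least $99/100$. It solves *$(F,\alpha)$-estimation* if it instead outputs $c$ with $\|c-F(D)\|_\infty\le\alpha$ with that probability.

Proper agnostic learning of a finite class is selection for the scores $f_h(z,y)=y\,h(z)$, where the flip negates the label. Feature selection is the case $\mathcal X=\{\pm1\}^d$ and $f_j(x)=x_j$. In both cases, using $\pm1$ values rescales $\alpha$ by a factor of two.

**Claim 4.** *An $(\varepsilon,\delta)$-private protocol for $(F,\alpha)$-selection has $n=\Omega(1/\alpha^2+1/(\alpha\varepsilon))$.*

*Proof.* Take $x$ on which two scores disagree. Let $D_\pm$ give mass $(1\pm\alpha)/2$ to $x$ and the rest to $\bar x$. A correct output under $D_\pm$ has $\hat f(x)=\pm1$, so the two output laws are at distance at least $0.98$. Distinguishing these coins takes $\Omega(1/\alpha^2)$ samples. Moreover, switching one user from $D_+$ to $D_-$ moves the output law by at most $\alpha(e^\varepsilon-1+\delta)\le3\alpha\varepsilon$. ∎

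## 3 From Multi-Server Protocols to Central Estimators

**Theorem 5.** *Let $F$ be a score family of size $q$. Suppose $\Pi$ is an $(\varepsilon,\delta)$-private protocol that solves $(F,\alpha)$-selection with $n$ users. Then a centrally $(\varepsilon,\delta)$-differentially private algorithm solves $(F,32\alpha)$-estimation with $O(n\log^7(q/\alpha))$ samples.*

The algorithm need not be computationally efficient. We first prove a lemma about two-server protocols, and then build the estimator in three steps.

### 3.1 A Hybrid Argument for Two Servers

Consider any protocol among servers $A,B$ and $C$ further parties, called *clients*. Each client has a *null* program and an *alternative* program.

For $U\subseteq[C]$ and $S\in\{A,B\}$, let $V_{U,S}$ be the messages sent or received by $S$ or by a client outside $U$. Let $V_{U,S}[U']$ be its law when exactly the clients in $U'$ run their alternative programs. Define
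$$\Delta(U,S)=\mathrm{TV}\big(V_{U,S}[\emptyset],\,V_{U,S}[U]\big).$$

An ordinary hybrid argument would need to compare executions in which other clients have already switched programs. The next lemma needs only executions in which all the other clients are null.

**Lemma 6.** *If $C=2^h$, then $\Delta([C],A)\le3^h\max_{g,S}\Delta(\{g\},S)$.*

*Proof.* Let $U=U_1\cup U_2$ be a disjoint union, and let $S'$ be the server other than $S$. By induction on $h$, it suffices to prove
$$\Delta(U,S)\le\Delta(U_1,S)+\Delta(U_2,S')+\Delta(U_2,S).\tag{1}$$

Let $L=U_1\cup\{S'\}$, and let $R$ contain all other parties. Keep the clients outside $U$ null. Let bits $a$ and $b$ indicate whether $U_1$ and $U_2$ run their alternative programs. By Fact 2, the crossing messages $\tau$ have law $p_{ab}=\ell_ar_b$.

Both sides see $\tau$, so it is part of both $V_{U_1,S}$ and $V_{U_2,S'}$. Hence
$$\mathrm{TV}(p_{00},p_{10})\le\Delta(U_1,S),\qquad \mathrm{TV}(p_{00},p_{01})\le\Delta(U_2,S').$$
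For every $\tau$, we have
$$(\ell_0-\ell_1)_+\,r_1\le(\ell_0-\ell_1)_+\,r_0+\ell_0\,(r_1-r_0)_+ .$$
Summing over $\tau$ gives $\mathrm{TV}(p_{01},p_{11})\le\Delta(U_1,S)+\Delta(U_2,S')$.

The variable $V_{U,S}$ consists of messages seen by $R$. By Fact 2, its law given $\tau$ is the same for $(a,b)=(0,1)$ and $(1,1)$. Therefore
$$\mathrm{TV}\big(V_{U,S}[U_2],V_{U,S}[U]\big)\le\Delta(U_1,S)+\Delta(U_2,S').$$
Finally, $V_{U,S}$ is part of $V_{U_2,S}$, so $\mathrm{TV}(V_{U,S}[\emptyset],V_{U,S}[U_2])\le\Delta(U_2,S)$. The triangle inequality gives (1). ∎

### 3.2 Step One: Testing a Prior

Fix $c\in\mathbb R^q$ and $r\ge32\alpha$, and let
$$\Theta(c,r)=\{D:\|F(D)-c\|_\infty\le r\}.$$
Let $\mu$ be a finitely supported prior on $\Theta(c,r)$, with mean distribution $D_\mu$.

Let $C=2^h$ be the least power of two that is at least $2048\ln(100q)$. Put $n'=\lceil1/\alpha^2+1/(\alpha\varepsilon)\rceil$, which is $O(n)$ by Claim 4.

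**Algorithm 1: the protocol $\mathrm{Test}(\mu,\sigma)$, for $\sigma\in\{\pm1\}$.** Client $g\in[C]$ holds a distribution $D_g$.

1. Server $A$ gives each $i\in[n]$ an independent uniform label in $[C]$ and an independent fair coin. It sends these to everyone.
2. Client $g$ prepares an input for each $i$ with label $g$. On heads, this is a fresh sample from $D_g$. On tails, it is the flip of a fresh sample from $D_\mu$. If $\sigma=-1$, the input is then flipped once more.
3. The parties run $\Pi$, with each client playing the users that carry its label. Server $A$ forwards the output $\hat f$ to everyone.
4. Client $g$ draws $n'$ new samples from $D_g$ and counts those with $\hat f(x)=1$. It adds integer noise $z$ with $\Pr[z]\propto e^{-\varepsilon|z|}$ and sends the result $w_g$ to both servers.

A client's null program draws $D_g\sim\mu$. Given a set $W$ with $\mu(W)>0$, its alternative program draws $D_g\sim\mu(\cdot\mid W)$. These draws are independent across clients.

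**Claim 7.** *Suppose some $f\in F$ satisfies $\sigma\,(f(D)-f(D_\mu))\ge r/4$ for every $D\in W$. Then in $\mathrm{Test}(\mu,\sigma)$ there are $g,S$ with $\Delta(\{g\},S)\ge3^{-h}/2$.*

*Proof.* For $e\in F$, let
$$Y_e=\frac\sigma C\sum_{g=1}^C\big(e(D_g)-e(D_\mu)\big).$$
Given $D_1,\dots,D_C$, the inputs to $\Pi$ are i.i.d. from a distribution on which each score $e$ has mean $Y_e/2$. So $Y_{\hat f}\ge Y_f-2\alpha$ with probability at least $0.99$.

Server $A$ can compute
$$\hat Y=\frac\sigma C\sum_{g=1}^C\Big(\frac{2w_g}{n'}-1-\hat f(D_\mu)\Big).$$
The integer noise has variance at most $2/\varepsilon^2$. Thus, given $\hat f$ and the $D_g$, the variable $\hat Y$ has mean $Y_{\hat f}$ and variance at most
$$\frac1C\Big(\frac1{n'}+\frac8{(\varepsilon n')^2}\Big)\le\frac{9\alpha^2}C.$$
By Chebyshev's inequality, $|\hat Y-Y_{\hat f}|\le\alpha$ with probability at least $0.99$.

Each $Y_e$ averages $C$ independent terms from an interval of length $2r$. By Hoeffding's inequality, it deviates from its mean by more than $r/32$ in a given direction with probability at most $e^{-C/2048}\le1/(100q)$.

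If all clients are null, every $Y_e$ has mean zero. Then with probability at least $0.98$,
$$\hat Y\le r/32+\alpha\le r/16.$$
If all clients are alternative, $Y_f$ has mean at least $r/4$. Then with probability at least $0.97$,
$$\hat Y\ge r/4-r/32-3\alpha\ge r/8.$$
Hence $\Delta([C],A)\ge0.95$, and Lemma 6 applies. ∎

### 3.3 Step Two: Halving the Error Under a Prior

Fix $\beta\in(0,1)$, and put
$$\kappa=9^{-h}/8,\qquad T=\lceil(2/\kappa)\ln(16q/\beta)\rceil.$$
The next algorithm is run by a curator who has samples from an unknown distribution $D$.

**Algorithm 2: $\mathrm{Halve}(c,r,\mu_1)$, for a finitely supported prior $\mu_1$ on $\Theta(c,r)$.**

1. For $t=1,\dots,T$:
   - For each of the $4C$ triples $(g,S,\sigma)$, simulate $\mathrm{Test}(\mu_t,\sigma)$ with fresh coins. Clients other than $g$ run their null programs. Client $g$ takes its samples from $D_g$ out of an unused block of $n+n'$ real samples. Record only $V_{\{g\},S}$.
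   - Let $O_t$ be the list of these records. Let $\mu_{t+1}$ be the posterior of $D\sim\mu_t$ given $O_t$. If $O_t$ has probability zero under $\mu_t$, set $\mu_{t+1}=\mu_t$.
2. For each $f$, output a median of $f(D_{\mu_1}),\dots,f(D_{\mu_T})$, rounded to the nearest multiple of $r/4$.

**Claim 8.** *$\mathrm{Halve}$ is $(\varepsilon,\delta)$-differentially private.*

*Proof.* A real sample belongs to one block, and hence to one simulation $(g,S,\sigma)$. Condition on all earlier records. Also condition on that simulation's labels and coins from Step 1, and on its simulated distributions and samples.

If the sample is an input to $\Pi$, it belongs to a user with label $g$. The record is then a post-processing of the view in $\Pi$ of server $S$ and the users with other labels. Definition 1 applies to that view. If the sample is used in Step 4, it changes one count by at most one, and the noise provides $\varepsilon$-privacy.

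Everything afterwards depends on the sample only through this record. ∎

**Claim 9.** *If $D\sim\mu_1$ and the real samples are i.i.d. from $D$, then the output $c'$ satisfies $\|c'-F(D)\|_\infty\le r/2$ with probability at least $1-\beta$.*

*Proof.* For each $f$, partition $[c_f-r,c_f+r]$ into 16 intervals of length $r/8$. Fix $f$ and one such interval $I$, and set
$$W=\{D':f(D')\in I\},\qquad \pi_t=\mu_t(W).$$
Call round $t$ *far* if $f(D_{\mu_t})$ is at distance at least $r/4$ from $I$. This is determined before the round begins.

Condition on the earlier rounds, and suppose $\pi_t>0$. Let $P$ be the law of $O_t$, and let $P_W$ be its law given $D\in W$. Bayes' rule gives $\pi_{t+1}=\pi_tP_W(O_t)/P(O_t)$, so
$$\mathbb E\big[\sqrt{\pi_{t+1}}\big]=\sqrt{\pi_t}\cdot\mathrm{BC}(P,P_W).\tag{2}$$

The record for $(g,S,\sigma)$ has law $V_{\{g\},S}[\emptyset]$ under $P$ and law $V_{\{g\},S}[\{g\}]$ under $P_W$. In a far round, Claim 7 applies for one value of $\sigma$. Then $\mathrm{TV}(P,P_W)\ge3^{-h}/2$, and so $\mathrm{BC}(P,P_W)\le e^{-\kappa}$. In every round, $\mathrm{BC}(P,P_W)\le1$.

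Let $N_t$ count the far rounds before round $t$. By (2), and since $\pi_t=0$ implies $\pi_{t+1}=0$, the process $\sqrt{\pi_t}\,e^{\kappa N_t}$ is a supermartingale. It starts at a value of at most 1. Consequently,
$$\begin{aligned}\Pr[D\in W,\ N_{T+1}\ge T/2]&=\mathbb E\big[\pi_{T+1}\mathbf 1\{N_{T+1}\ge T/2\}\big]\\&\le e^{-\kappa T/2}\,\mathbb E\big[\sqrt{\pi_{T+1}}\,e^{\kappa N_{T+1}}\big]\le\frac\beta{16q}.\end{aligned}$$

Take a union bound over the $16q$ pairs $(f,I)$. With probability at least $1-\beta$, for every $f$, more than half the values $f(D_{\mu_t})$ lie within $r/4$ of the interval containing $f(D)$. Their median is then within $3r/8$ of $f(D)$. Rounding adds at most $r/8$. ∎

### 3.4 Step Three: Removing the Prior

*Proof of Theorem 5.* Fix $c$ and $32\alpha\le r\le1$. Let $\mathcal M$ be the set of $(\varepsilon,\delta)$-differentially private algorithms that take $4CT(n+n')$ samples and output a point of $((r/4)\mathbb Z\cap[-2,2])^q$. This is a compact convex set of finite stochastic matrices. For fixed $D$, the probability of error at most $r/2$ is linear on $\mathcal M$.

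Consider a finite subset of $\Theta(c,r)$. By Claims 8 and 9, for each prior on it, some member of $\mathcal M$ succeeds with probability at least $1-\beta$. By the minimax theorem, one member does so for every $D$ in the subset. By compactness, one member does so for every $D\in\Theta(c,r)$.

Start with $c=0$ and $r=1$. While $r\ge32\alpha$, run this algorithm on fresh samples, replace $c$ by its output, and halve $r$. There are at most $J=\lceil\log_2(1/\alpha)\rceil$ stages. With $\beta=1/(100J)$, the final error is below $32\alpha$ with probability at least $0.99$.

Each sample is used in only one stage, so the whole algorithm is $(\varepsilon,\delta)$-differentially private. Since $9^h=C^{\log_29}$, $C=O(\log q)$, and $n'=O(n)$, the number of samples is
$$4JCT(n+n')=O\big(nJ\,C^{1+\log_29}\log(qJ)\big)=O\big(n\log^7(q/\alpha)\big).\qquad∎$$

## 4 Lower Bounds for Multi-Server Protocols

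The lower bounds in this section hold for every $k\ge2$. The upper bounds are achieved by non-interactive protocols with two servers. The notation $\tilde\Theta$ hides factors polylogarithmic in $q/\alpha$.

### 4.1 Arbitrary Finite Classes

Let $\mathcal K=\{F(D):D\text{ is a distribution on }\mathcal X\}$. This subset of $[-1,1]^q$ is convex, and flips make it symmetric about the origin. Let $\mathrm{Pack}(\rho)$ be the largest size of a subset of $\mathcal K$ whose pairwise $\ell_\infty$ distances exceed $\rho$.

**Definition 10.** The *packing parameter* of $F$ is
$$\Phi(F)=\sup_{\rho>0}\ \rho\ln\mathrm{Pack}(\rho).$$

Since $2\le\mathrm{Pack}(\rho)\le(1+2/\rho)^q$ for $\rho<2$, we have $1\le\Phi(F)\le2q$. Fix any $\rho_F$ with $\rho_F\ln\mathrm{Pack}(\rho_F)\ge\Phi(F)/2$.

**Theorem 11.** *Let $F$ be a score family of size $q$. For every $\rho\ge64\alpha$, an $(\varepsilon,0)$-private protocol for $(F,\alpha)$-selection needs*
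$$n=\Omega\left(\frac{\rho\ln\mathrm{Pack}(\rho)}{\alpha\varepsilon\log^7(q/\alpha)}\right).$$
*For $\alpha\le\rho_F/64$, the optimal two-server sample complexity under pure privacy, with or without interaction, is*
$$\tilde\Theta\left(\frac{\Phi(F)}{\alpha\varepsilon}+\frac1{\alpha^2}\right).$$

*Proof.* Let $M$ be the estimator from Theorem 5, and let $m$ be its sample size. We apply the packing argument of [HT10].

Take distributions $D_1,\dots,D_N$ that witness $N=\mathrm{Pack}(\rho)$. We may assume $N\ge2$. Fix any $D_0$, put $\lambda=64\alpha/\rho$, and let $D_i'=(1-\lambda)D_0+\lambda D_i$. The $\ell_\infty$ balls $B_i$ of radius $32\alpha$ around the points $F(D_i')$ are disjoint.

We can couple $D_0^m$ and $(D_i')^m$ to differ in at most $\lambda m$ positions in expectation. They then differ in at most $10\lambda m$ positions with probability at least $0.9$. Group privacy gives
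$$\Pr[M(D_0^m)\in B_i]\ge0.89\,e^{-10\varepsilon\lambda m}.$$
Summing over $i$ yields $m=\Omega(\ln N/(\lambda\varepsilon))$, which proves the first statement.

For the second statement, the lower bound follows by taking $\rho=\rho_F$ and using Claim 4. The upper bound is Theorem 15(a). ∎

In the central model, $O(\log q/(\alpha\varepsilon)+\log q/\alpha^2)$ samples suffice for every $F$ [MT07, KLN+08].

Theorem 11 also has a combinatorial consequence. Suppose a concept class has dual VC dimension $v$, meaning that some $v$ hypotheses realize all $2^v$ sign patterns on the domain. Then $\mathrm{Pack}(1)\ge2^v$. So for $\alpha\le1/64$, proper agnostic learning under pure privacy needs $\Omega(v/(\alpha\varepsilon\log^7(q/\alpha)))$ users.

### 4.2 Parity Learning

Let $\mathcal X=\{\pm1\}^{d+1}$, with the last coordinate as the label. Let $F_{d,t}$ consist of the scores $\pm x_{d+1}\prod_{j\in S}x_j$ for $S\subseteq[d]$ with $|S|\le t$. Selection for this family is the parity learning problem of [CY23].

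We use the Boolean Bohnenblust–Hille inequality [DMP19]. It states that for each $t$ there is a constant $B_t$ such that every multilinear polynomial $p$ of degree at most $t$, with coefficient vector $a$, satisfies
$$\|a\|_{2t/(t+1)}\le B_t\max_{x\in\{\pm1\}^d}|p(x)|.$$

**Theorem 12.** *For each fixed $t\ge1$ there is $c_t>0$ with the following property. For $d\ge t$ and $\alpha\le c_td^{-(t-1)/2}$, the optimal two-server sample complexity of $(F_{d,t},\alpha)$-selection under pure privacy is*
$$\tilde\Theta\left(\frac{d^{(t+1)/2}}{\alpha\varepsilon}+\frac1{\alpha^2}\right).$$

*Proof.* Let $w=\sum_{j\le t}\binom dj=\Theta_t(d^t)$, so that $q=2w$. Put $\rho_0=w^{-(t-1)/(2t)}/B_t$.

Project $\mathcal K$ onto the $w$ scores with a positive sign. The support function of this projection at $a$ is $\max_x|p(x)|$. By the inequality above and Hölder's inequality, this is at least $\rho_0\|a\|_1$. Hence the projection contains $[-\rho_0,\rho_0]^w$, and $\mathrm{Pack}(\rho_0)\ge2^w$. Since $\rho_0w=\Theta_t(d^{(t+1)/2})$, Theorem 11 and Claim 4 give the lower bound.

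For the upper bound, let $\rho<2$. By Hoeffding's inequality, each point of $\mathcal K$ is within $\rho/2$ of an average of $O(\log q/\rho^2)$ vectors $F(x)$. Therefore
$$\ln\mathrm{Pack}(\rho)\le\min\big\{O(d\log q/\rho^2),\ q\ln(1+2/\rho)\big\}.$$
For $\rho\ge1/q$, bound the minimum by the geometric mean. For smaller $\rho$, use the second term. This gives $\Phi(F_{d,t})=O(\sqrt{qd}\,\log q)$, and Theorem 15(a) completes the proof. ∎

### 4.3 Feature Selection

For feature selection we can remove the logarithmic losses. Interpret $\ln(1/0)$ as $\infty$.

**Theorem 13.** *Let $d\ge2$ and $0\le\delta\le(\varepsilon/d)^2$, and put $\Lambda=\min\{d,\ln(1/\delta)\}$. The optimal $(\varepsilon,\delta)$-private two-server sample complexity of selecting among $d$ features, with or without interaction, is*
$$\Theta\left(\frac{\sqrt{d\Lambda}}{\alpha\varepsilon}+\frac{\log d}{\alpha^2}\right).$$

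*Proof.* The upper bound is Theorem 15(b). The term $\log d/\alpha^2$ is the standard non-private lower bound. It remains to prove the other term.

*The instance.* Let $b=\lceil4\alpha\varepsilon n/\Lambda\rceil$. There are $b$ left groups and $b$ right groups. Each user independently joins any given group with probability $\alpha/b$, and otherwise joins none.

Group $g$ has a row $X_g\in\{0,1\}^d$, and all its members hold the input $2X_g-\mathbf1$. Users in no group hold $-\mathbf1$. For any fixed rows, the users' inputs are i.i.d., so the accuracy guarantee applies.

Let $L$ consist of server $A$ and the users in left groups. Let $\tau$ be the messages between $L$ and the other parties. These include the output.

Column $d$ is 1 in the left rows and 0 in the right rows. Each column $j<d$ is generated independently as follows:

- Choose a side uniformly at random.
- Draw $p_j\in(0,1)$ from the density $1/(\pi\sqrt{p(1-p)})$.
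- Fill the chosen side with independent $\mathrm{Ber}(p_j)$ bits, and the other side with zeros.

Let $Z$ contain the group assignment, the chosen sides, and the biases. All bits are independent given $Z$. Define
$$I_g=I(X_g;\tau\mid\text{other rows},Z),\qquad I_{gj}=I(X_{gj};\tau\mid\text{rest of column }j,Z).$$
For independent variables, mutual information is superadditive, and removing independent variables from the conditioning cannot increase it. Hence $I_g\ge\sum_{j<d}I_{gj}$.

*Accuracy forces information.* Fix $j<d$. Let $Z_{-j}$ be $Z$ without the side and bias of column $j$. For $u,v\in\{0,1\}^b$, let $\Gamma(u,v)$ be the law of $(\tau,Z_{-j})$ when column $j$ is set to $u$ on the left and $v$ on the right.

Every other column has at most $b$ ones, and column $d$ has exactly $b$. Under $\Gamma(\mathbf1,\mathbf1)$, feature $j$ therefore beats all others by at least $2\alpha$. Under $\Gamma(\mathbf0,\mathbf0)$, it trails feature $d$ by $2\alpha$. So these two laws are at total variation distance at least $0.98$.

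Given $Z_{-j}$, the inputs of the two sides are independent. By Fact 2, the densities satisfy $\Gamma(\mathbf1,\mathbf1)\Gamma(\mathbf0,\mathbf0)=\Gamma(\mathbf1,\mathbf0)\Gamma(\mathbf0,\mathbf1)$, and so the two pairs have the same Hellinger distance. Thus
$$0.98\le H\big(\Gamma(\mathbf1,\mathbf0),\Gamma(\mathbf0,\mathbf1)\big)\le H_L+H_R,\tag{3}$$
where $H_L=H(\Gamma(\mathbf1,\mathbf0),\Gamma(\mathbf0,\mathbf0))$ and $H_R=H(\Gamma(\mathbf0,\mathbf1),\Gamma(\mathbf0,\mathbf0))$.

For a left group $g$, write $u^{g\to a}$ for $u$ with coordinate $g$ set to $a$, and let
$$\eta_g(p)=\mathbb E_{u\sim\mathrm{Ber}(p)^b}\,H^2\big(\Gamma(u^{g\to1},\mathbf0),\Gamma(u^{g\to0},\mathbf0)\big).$$
For any laws $P,Q$ with mixture $R=pP+(1-p)Q$,
$$p\,\mathrm{KL}(P\|R)+(1-p)\mathrm{KL}(Q\|R)\ge pH^2(P,R)+(1-p)H^2(Q,R)\ge p(1-p)H^2(P,Q).$$
The left side is chosen with probability $1/2$, so
$$I_{gj}\ge\tfrac12\,\mathbb E\big[p_j(1-p_j)\,\eta_g(p_j)\big].$$

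Now consider the $L^2$-valued polynomial $G(p)=\mathbb E_{u\sim\mathrm{Ber}(p)^b}\sqrt{\Gamma(u,\mathbf0)}$. Differentiating and applying Cauchy–Schwarz gives $\|G'(p)\|^2\le b\sum_{g\text{ left}}\eta_g(p)$. Therefore
$$H_L\le\int_0^1\|G'(p)\|\,dp=\pi\,\mathbb E\Big[\sqrt{p_j(1-p_j)}\,\|G'(p_j)\|\Big]\le\pi\Big(2b\sum_{g\text{ left}}I_{gj}\Big)^{1/2}.$$
The same bound holds for $H_R$ with the right groups. By (3), $\sum_gI_{gj}\ge0.96/(4\pi^2b)$. Summing over the $d-1\ge d/2$ columns gives
$$\sum_gI_g\ge\frac d{100\,b}.\tag{4}$$

*Privacy limits information.* Suppose group $g$ has $N$ members. The opposite side of the cut is an admissible coalition, and it sees $\tau$. By group privacy, the laws of $\tau$ for any two values of $X_g$ satisfy $\approx_{N\varepsilon,\,Ne^{N\varepsilon}\delta}$, whatever the other rows are.

The size $N$ is binomial with mean $s=\alpha n/b$, so $\mathbb E[Ne^{N\varepsilon}]\le3se^{2\varepsilon s}$. Lemma 16 in Appendix B gives
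$$I_g\le\varepsilon s+2+3d\delta s\,e^{2\varepsilon s}.$$
Our choice of $b$ ensures $\varepsilon s\le\Lambda/4$. Hence $\delta e^{2\varepsilon s}\le\sqrt\delta\le\varepsilon/d$, and
$$I_g\le4\varepsilon s+2.\tag{5}$$

*Conclusion.* If $b=1$, then (4) and (5) give $4\alpha\varepsilon n+2\ge d/200$. Together with Claim 4, this yields $\alpha\varepsilon n=\Omega(d)$.

Suppose $b\ge2$. Since $\Lambda\ge1$, (5) gives $I_g\le3\Lambda$. There are $2b$ groups, so (4) gives $b^2\ge d/(600\Lambda)$. By the definition of $b$,
$$\alpha\varepsilon n\ge b\Lambda/8=\Omega(\sqrt{d\Lambda}).\qquad∎$$

This proof uses the freedom to split users by mixture component. An online algorithm reading an i.i.d. stream does not offer that freedom. We leave open whether the linear bound for $\delta=0$ also holds for the internally private algorithms of [CY23].

## A  A Two-Server Protocol That Matches the Lower Bounds

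The protocol is secret-shared summation, as in [Ste20], with suitably chosen noise. The noise combines the $K$-norm mechanism [HT10], a conversion to data-independent noise in the spirit of [BDKT12], and nets at several scales, as in [BBNS19].

Let $\|\cdot\|_{\mathcal K}$ be the norm on $V=\mathrm{span}(\mathcal K)$ with unit ball $\mathcal K$. Call two vectors of $V$ *adjacent* if their distance in this norm is at most 2. Any $F(x)$ and $F(x')$ are adjacent.

**Lemma 14.** *There is a random vector $\xi\in\mathbb Z^q$ such that $x\mapsto F(x)+\xi$ is $(\varepsilon,\delta)$-differentially private and, with probability at least $0.999$:*

- *(a) $\|\xi\|_\infty=O(\Phi(F)\log^3q/\varepsilon)$, for any score family $F$ and $\delta=0$;*
- *(b) $\|\xi\|_\infty=O(\sqrt{d\Lambda}/\varepsilon)$, in the setting of Theorem 13.*

*Proof.* Draw $\zeta\in V$ with density proportional to $e^{-\varepsilon\|\zeta\|_{\mathcal K}/4}$. Then $\|\zeta\|_{\mathcal K}$ has a Gamma distribution with mean $4\dim(V)/\varepsilon$.

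Let $M$ be any algorithm on $V$ that is $(\varepsilon/2,\delta)$-private for adjacent inputs. Let $\xi$ be $\zeta-M(\zeta)$, rounded down in each coordinate.

The vector $y=F(x)+\zeta$ is $(\varepsilon/2)$-private in $x$. For fixed $y$, the vector $M(y-F(x))$ is $(\varepsilon/2,\delta)$-private in $x$. Rounding their difference gives $F(x)+\xi$, so privacy follows by composition. It remains to choose $M$.

*(b)* Here $\mathcal K=[-1,1]^d$. If $\Lambda=d$, take $M=0$. Otherwise use the theorem of [GKM21]: for $\varepsilon\le1$ and $0<\delta\le1/2$, any $d$ queries of sensitivity 1 can be answered with $(\varepsilon,\delta)$-privacy and expected $\ell_\infty$ error $O(\sqrt{d\log(1/\delta)}/\varepsilon)$. In both cases, Markov's inequality gives the claim.

*(a)* Write $\Phi=\Phi(F)$, and set
$$J=\lceil\log_2(10^4q)\rceil,\qquad\beta=\frac1{10^4J},\qquad E=\frac{16J(\Phi+\ln(1/\beta))}\varepsilon,\qquad m_j=\frac{10^4q}{2^j\varepsilon}.$$
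Algorithm $M$ starts from $c_0=0$. It runs stages $j=1,2,\dots$ while $m_{j-1}\ge E$, so there are at most $J$ stages.

In stage $j$, let $\mathcal N_j$ be a fixed maximal subset of $m_{j-1}\mathcal K$ whose pairwise $\ell_\infty$ distances exceed $E$. By the definition of $\Phi$, we have $\ln|\mathcal N_j|\le\Phi m_{j-1}/E$. For $y\in\mathcal N_j$, define
$$u_j(y)=\min\big\{\|w\|_{\mathcal K}:w\in V,\ \|\zeta-c_{j-1}-y-w\|_\infty\le jE\big\}.$$
Choose $y$ with probability proportional to $e^{-\varepsilon u_j(y)/(8J)}$, and set $c_j=c_{j-1}+y$. The output of $M$ is the last $c_j$.

Between adjacent inputs, $u_j(y)$ changes by at most 2. So each stage is $\varepsilon/(2J)$-private, and $M$ is $(\varepsilon/2)$-private.

For accuracy, we maintain the invariant
$$\zeta-c_j\in m_j\mathcal K+[-jE,jE]^q.$$
By Markov's inequality, it fails for $j=0$ with probability at most $4\cdot10^{-4}$. If it holds for $j-1$, then the maximality of $\mathcal N_j$ provides some $y$ with $u_j(y)=0$. Except with probability $\beta$, the chosen $y$ then satisfies
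$$u_j(y)\le\frac{8J}\varepsilon\Big(\frac{\Phi m_{j-1}}E+\ln\frac1\beta\Big)\le\frac{m_{j-1}}2=m_j,$$
which is the invariant for $j$.

At termination, $m_j<E$. Since $\mathcal K\subseteq[-1,1]^q$ and $\Phi\ge1$,
$$\|\zeta-M(\zeta)\|_\infty\le(J+1)E=O(\Phi\log^3q/\varepsilon).$$
The total failure probability is at most $5\cdot10^{-4}$. ∎

**Theorem 15.** *A non-interactive $(\varepsilon,\delta)$-private two-server protocol solves $(F,\alpha)$-selection with:*

- *(a) $O\big(\Phi(F)\log^3q/(\alpha\varepsilon)+\log q/\alpha^2\big)$ users, for any score family $F$ and $\delta=0$;*
- *(b) $O\big(\sqrt{d\Lambda}/(\alpha\varepsilon)+\log d/\alpha^2\big)$ users, in the setting of Theorem 13.*

*Proof.* Work modulo $4n+1$. User $i$ sends a uniform vector $y_i$ to server $A$, and sends $F(x_i)-y_i$ to server $B$. The servers draw independent copies $\xi_A,\xi_B$ of the noise from Lemma 14.

Server $A$ sends $\sum_iy_i+\xi_A$ to $B$. Server $B$ adds its shares and $\xi_B$, takes representatives in $[-2n,2n]$, and announces a score with the largest coordinate.

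Consider a coalition of one server and all users other than $i$. The share it receives from user $i$ is uniform and independent of $x_i$. Given that share, its view depends on $x_i$ only through $F(x_i)+\xi$, where $\xi$ is the honest server's noise. Lemma 14 gives privacy.

For the stated $n$, with probability at least $0.99$, every empirical score is within $\alpha/4$ of its mean and $\|\xi_A+\xi_B\|_\infty\le\alpha n/4$. On this event there is no wraparound, and every estimated score has error at most $\alpha/2$. The announced score is therefore within $\alpha$ of the best. ∎

## B  Deferred Proofs

The following bound is of the same kind as those in [MMP+10].

**Lemma 16.** *Let $\varepsilon',\delta'\ge0$. Suppose $X$ takes at most $2^d$ values, and the conditional laws $P_x$ of a discrete variable $\tau$ satisfy $P_x\approx_{\varepsilon',\delta'}P_{x'}$ for all $x,x'$. Then $I(X;\tau)\le\varepsilon'+2+\delta'd$.*

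*Proof.* Fix one of the conditional laws and call it $P_*$. The measure $\min\{P_x,e^{\varepsilon'}P_*\}$ has mass $1-\delta_x$ for some $\delta_x\le\delta'$. Split $P_x$ into this measure and the remainder, and let the bit $Y$ indicate that $\tau$ came from the remainder. Then
$$I(X;\tau)\le\ln2+I(X;\tau\mid Y).$$

The event $Y=1$ has probability at most $\delta'$, so it contributes at most $\delta'd$ to the conditional information.

Given $Y=0$ and $X=x$, the law of $\tau$ is at most $e^{\varepsilon'}P_*/(1-\delta_x)$ pointwise. Mutual information is at most the average KL divergence to any fixed law. So the event $Y=0$ contributes at most
$$\mathbb E\Big[(1-\delta_X)\Big(\varepsilon'+\ln\frac1{1-\delta_X}\Big)\Big]\le\varepsilon'+\frac1e.$$
Since $\ln2+1/e<2$, the lemma follows. ∎
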